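# A Short Proof of Likelihood Convexity under the Endogenous Context-Dependent Multinomial Logit Model

Claude

*Autonomous unpublished manuscript*

Bai, El Housni, Rusmevichientong and Topaloglu (2023) show that, for each fixed context parameter $\alpha>-1$, the negative log-likelihood of their context-dependent multinomial logit model is convex in the remaining parameters. We give a proof that consists of one application of the inequality $\log x\le x-1$ and involves no differentiation. The same inequality yields their constant-markup theorem for products with a common price sensitivity. We also give a simpler approximation scheme for their cardinality-constrained assortment problem, which uses fewer arithmetic operations. The three results hold for every $\alpha>-1$.

## 1. Introduction

A choice model is useful in revenue management when it can be both fitted to data and optimized. The multinomial logit model meets these requirements, but it does not let the utility of a product respond to what else is on offer. Bai et al. (2023) introduce such a response in their Context-MNL model, where every product's utility is shifted by a multiple of the expected maximum utility of the assortment.

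The utilities are then defined through a fixed point, and the analysis becomes longer. Bai et al. express the choice probabilities through an inverse function $g$ and work with its derivatives. We work with the expected maximum utility itself. The logarithm of each choice probability is linear in this quantity and the product parameters, which makes two parameter vectors easy to compare.

### 1.1 Main Contributions

Our target is Theorem 5.1 of Bai et al., which they call the main theorem. We also reprove their Theorems 4.1 and 3.5. None of their lemmas or theorems is used.

**Convexity of the Negative Log-Likelihood:** For every $\alpha>-1$ and every dataset, the negative log-likelihood is convex in the product parameters (Theorem 3.1). The original proof differentiates $g$ twice, establishes a differential inequality, transfers it to $\log g$, and checks a Hessian with the Cauchy–Schwarz inequality (their Lemmas F.1, 5.2 and 5.3). One display replaces all of these steps (Lemma 3.2). It also gives strict convexity when each product is offered at least once.

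**Optimal Prices without Duality:** Under a common price sensitivity, the same lemma shows that a constant markup is optimal, and we recover the formula for the markup (Theorem 4.1). The original proof uses a change of variables and Lagrangian duality.

**An Approximation Scheme without Guessing:** For $n$ products and a cardinality limit, the original scheme guesses two sums and solves a dynamic program for each pair of guesses. Ours makes one pass over the products. With unit-cost arithmetic and evaluations of $g$, the polynomial factor in the running time falls from $n^3/\epsilon^4$ to at most $n^3/\epsilon$ (Theorem 5.1).

We do not revisit their hardness theorem, their exact algorithm for $\alpha\ge0$, or their result on spill and recapture.

### 1.2 Literature Review

The model and the three theorems, apart from the small strengthenings that we point out, are due to Bai et al. (2023). Theirs is the only proof of the convexity theorem that we know to have been written for this model. Our tool is Gibbs' inequality, the nonnegativity of relative entropy (Cover and Thomas 2006). For $\alpha=0$, our lemma reduces to the classical entropy proof that log-sum-exp is convex.

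The closest other work concerns the marginal distribution model (Natarajan et al. 2009, Mishra et al. 2014; see Ruan et al. 2022 for an overview). With exponential marginals, its choice probabilities have the form $e^{\theta_i(\nu_i-\lambda)}$, where $\lambda$ normalizes them. Equation (3) below shows that Context-MNL has this form, with rate one for the no-purchase option and rate $1+\alpha$ for the products. Mishra et al. study maximum likelihood for such models. As we recall it, they obtain a convex program by keeping $\lambda$ as a variable and relaxing the normalization to an inequality. Pham and Mai (2026) use this device for nested logit.

Once Equation (2) is available, that device also gives a short proof of convexity, because replacing "$=$" by "$\le$" in (2) describes a convex epigraph. Our argument avoids the relaxation and the added variables, and it produces an explicit supporting plane that also solves the pricing problem.

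Using market shares as pricing variables follows Song and Xue (2007) and Li and Huh (2011). Like Bai et al., we first fix the total purchase probability. Our approximation scheme applies the standard trimming of knapsack states (Ibarra and Kim 1975, Woeginger 2000). Goutam et al. (2019) and Désir et al. (2022) give related knapsack-based schemes for assortment problems.

**Organization:** Section 2 derives the choice probabilities, and Section 3 proves the main theorem. Sections 4 and 5 treat pricing and assortment optimization. Section 6 concludes.

## 2. Model

The products are $\mathcal N=\{1,\dots,n\}$, and $0$ is the no-purchase option. The parameters are $\boldsymbol\mu\in\mathbb R^n$ and $\alpha>-1$. We fix $\alpha$ throughout and write $\kappa=1+\alpha>0$. A customer offered $S\subseteq\mathcal N$ picks the option with the largest utility, where

$$
\mathsf{Util}_0=\epsilon_0,\qquad \mathsf{Util}_i=\mu_i-\alpha W+\epsilon_i\quad(i\in S),\qquad W=\mathbb E\Big[\max_{\ell\in S\cup\{0\}}\mathsf{Util}_\ell\Big].\tag{1}
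$$

The noise terms are independent Gumbel random variables with mean zero and scale one.

**Choice Probabilities:** We use the standard logit formulas (Train 2003, Chapter 3). For constants $x_\ell$, the maximum of $x_\ell+\epsilon_\ell$ has mean $\log\sum_\ell e^{x_\ell}$, and it is attained at $i$ with probability $e^{x_i}/\sum_\ell e^{x_\ell}$. Thus, a real number $W$ satisfies (1) exactly when $e^W=1+\sum_{i\in S}e^{\mu_i-\alpha W}$, that is, when

$$
e^{-W}+\sum_{i\in S}e^{\mu_i-\kappa W}=1.\tag{2}
$$

The left side is continuous and strictly decreasing in $W$, is at least one at $W=0$, and tends to zero. So (2) has a unique root $W=W(S,\boldsymbol\mu)\ge0$. By the logit formulas, the terms of (2) are the choice probabilities:

$$
\phi_0=e^{-W},\qquad \phi_i=e^{\mu_i-\kappa W}\quad(i\in S).\tag{3}
$$

**The Notation of Bai et al.:** The function $f(x)=x-x^{\alpha/\kappa}=x(1-x^{-1/\kappa})$ is an increasing bijection from $[1,\infty)$ to $[0,\infty)$. Let $g$ be its inverse. Multiplying (2) by $e^{\kappa W}$ gives $f(e^{\kappa W})=\sum_{i\in S}e^{\mu_i}$, so

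$$
e^{\kappa W}=g\Big(\sum_{i\in S}e^{\mu_i}\Big).\tag{4}
$$

This identity matches our statements with theirs. The proof of the main theorem does not need it.

## 3. Estimation

In a dataset of $T$ customers, customer $t$ is offered $S_t$ and chooses $j_t\in S_t\cup\{0\}$. By (3), the negative log-likelihood is

$$
\mathsf{NLL}(\alpha,\boldsymbol\mu)=\sum_{t:\,j_t=0}W(S_t,\boldsymbol\mu)+\sum_{t:\,j_t\ne0}\big(\kappa\,W(S_t,\boldsymbol\mu)-\mu_{j_t}\big).\tag{5}
$$

Substituting (4) turns this into Equation (8) of Bai et al. The first assertion below is their Theorem 5.1.

**Theorem 3.1 (Convexity)** *For every $\alpha>-1$ and every dataset, $\mathsf{NLL}(\alpha,\cdot)$ is convex on $\mathbb R^n$. It is strictly convex if each product belongs to some $S_t$.*

The proof rests on comparing the choice probabilities at two parameter vectors.

**Lemma 3.2 (Supporting Plane)** *Fix $S\subseteq\mathcal N$. Let $W,\phi$ correspond to $\boldsymbol\mu$, and let $W',\phi'$ correspond to $\boldsymbol\mu'$. With $D=\phi_0+\kappa(1-\phi_0)>0$, we have*

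$$
W'\;\ge\;W+\frac1D\sum_{i\in S}\phi_i\,(\mu_i'-\mu_i),
$$

*and the inequality is strict unless $\mu_i'=\mu_i$ for all $i\in S$.*

*Proof:* Both $\phi$ and $\phi'$ sum to one. Using $x-1\ge\log x$ at $x=\phi_i'/\phi_i$ and then (3),

$$
0=\sum_{i\in S\cup\{0\}}(\phi_i'-\phi_i)\;\ge\sum_{i\in S\cup\{0\}}\phi_i\log\frac{\phi_i'}{\phi_i}\;=\;\sum_{i\in S}\phi_i\,(\mu_i'-\mu_i)-D\,(W'-W).
$$

Equality requires $\phi'=\phi$, which by (3) gives $W'=W$ and then $\mu_i'=\mu_i$ for all $i\in S$. ■

*Proof of Theorem 3.1:* By Lemma 3.2, at every $\boldsymbol\mu$ the function $W(S,\cdot)$ touches an affine function that lies below it. It is therefore a pointwise maximum of affine functions, hence convex. Since $\kappa>0$, every term of (5) is convex.

For the second assertion, take distinct $\boldsymbol\mu',\boldsymbol\mu''$ and a customer $t$ such that they differ on $S_t$. For $\boldsymbol\mu$ strictly between them, Lemma 3.2 with $S=S_t$ is strict at both endpoints. The term of customer $t$ in (5) therefore satisfies the convexity inequality strictly. ■

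## 4. Price Optimization

All products are now offered. Product $i$ has cost $c_i$, price $p_i$, and parameter $\mu_i=\gamma_i-\beta p_i$, where $\beta>0$ is common to all products. The problem is

$$
Y^*=\max_{\boldsymbol p\in\mathbb R^n}\sum_{i\in\mathcal N}(p_i-c_i)\,\phi_i .
$$

Let $A=\sum_{i\in\mathcal N}e^{\gamma_i-\beta c_i}$. Define $Q(x)=\frac{f(x)}{x}\log\frac{A}{f(x)}$ for $x>1$, with the limiting value $Q(1)=0$. The next result is Theorem 4.1 of Bai et al.

**Theorem 4.1 (Constant Markup)** *For every $\alpha>-1$, the following hold.*

*(a) The function $Q$ is quasi-concave on $[1,\infty)$. Its maximizer $h^*$ is unique and satisfies $h^*<g(A)$.*

*(b) The unique optimal prices are $p_i^*=c_i+\frac1\beta\log\frac{A}{f(h^*)}$, and $Y^*=Q(h^*)/\beta$.*

*Proof:* For $s\in(0,1)$, let $m(s)=\log\big(A(1-s)^\kappa/s\big)$. If every product has markup $m(s)/\beta$, then $\sum_i e^{\mu_i}=s(1-s)^{-\kappa}$. In that case $W=-\log(1-s)$ solves (2), so the total purchase probability is $s$ and the profit is $s\,m(s)/\beta$.

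Take any prices $\boldsymbol p$, put $s=1-\phi_0$, and let $p_i'=c_i+m(s)/\beta$. Then $W'=W$ and $\mu_i'-\mu_i=\beta(p_i-c_i)-m(s)$. Lemma 3.2 gives

$$
\beta\sum_{i\in\mathcal N}(p_i-c_i)\,\phi_i\;\le\;s\,m(s),
$$

with equality only if $\boldsymbol p=\boldsymbol p'$. It remains to maximize $s\,m(s)$. Its derivative $m(s)-1-\kappa s/(1-s)$ decreases strictly from $+\infty$ to $-\infty$. Hence $s\,m(s)$ increases strictly up to a point $s^*$ and decreases strictly afterward, and $m(s^*)>1$.

The substitution $x=(1-s)^{-\kappa}$ is an increasing bijection from $(0,1)$ to $(1,\infty)$ under which $f(x)=xs$. Thus $m(s)=\log(A/f(x))$ and $Q(x)=s\,m(s)$. This gives (b), the quasi-concavity of $Q$, and its unique maximizer $h^*=(1-s^*)^{-\kappa}$. Finally, $m(s^*)>0$ means $f(h^*)<A$, which is $h^*<g(A)$. ■

## 5. Assortment Optimization

Let $n\ge2$, let product $i$ have revenue $r_i>0$, and allow at most $K$ products, where $1\le K\le n$. Write $a(S)=\sum_{i\in S}r_ie^{\mu_i}$ and $b(S)=\sum_{i\in S}e^{\mu_i}$. By (3) and (4), the optimal expected revenue is

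$$
Z^*=\max_{S\subseteq\mathcal N:\,|S|\le K}\ \frac{a(S)}{g(b(S))}.
$$

Let $\bar R=\max_i r_i/\min_i r_i$ and $\bar U=\max_i e^{\mu_i}/\min_i e^{\mu_i}$. We round only $a$ and keep $b$ exact, so we need only that $g$ is positive and increasing. For $\epsilon\in(0,1)$, the *label* of a nonempty set $S$ is $\big(|S|,\lfloor(n/\epsilon)\log a(S)\rfloor\big)$. The empty set has a label of its own.

**One-Pass Approximation Scheme**

INITIALIZATION: Set $\mathcal L_0=\{\varnothing\}$.

DESCRIPTION: For $j=1,\dots,n$, the candidates are the sets $S\in\mathcal L_{j-1}$ and, when $|S|<K$, the sets $S\cup\{j\}$. Form $\mathcal L_j$ by keeping, for each label that occurs, one candidate with the smallest $b$.

OUTPUT: Return a member of $\mathcal L_n$ with the largest expected revenue.

We charge unit cost for arithmetic, exponentials, logarithms, rounding, and evaluations of $g$.

**Theorem 5.1 (Approximation Guarantee)** *For every $\alpha>-1$ and $\epsilon\in(0,1)$, the scheme returns an assortment of at most $K$ products whose expected revenue is at least $(1-\epsilon)Z^*$. It uses $O\big((n^2K/\epsilon)\log(n\bar R\bar U)\big)$ operations.*

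This implies Theorem 3.5 of Bai et al., which gives $(1-6\epsilon)Z^*$ in $O\big((n^3/\epsilon^4)\log(n\bar R\bar U)\log(n\bar U)\big)$ operations for $-1<\alpha<0$.

*Proof:* Every retained set has at most $K$ products. Let $S^*$ be optimal, and put $S^*_j=S^*\cap\{1,\dots,j\}$. We show by induction that some $X_j\in\mathcal L_j$ satisfies

$$
|X_j|=|S^*_j|,\qquad b(X_j)\le b(S^*_j),\qquad a(X_j)\ge e^{-j\epsilon/n}\,a(S^*_j).
$$

Start with $X_0=\varnothing$. Given $X_{j-1}$, the set $C=X_{j-1}\cup(S^*\cap\{j\})$ has size $|S_j^*|\le K$, so it is a candidate at step $j$. It satisfies $b(C)\le b(S_j^*)$ and $a(C)\ge e^{-(j-1)\epsilon/n}a(S_j^*)$. Let $X_j$ be the retained set with the label of $C$. Then $|X_j|=|C|$, $b(X_j)\le b(C)$ and $a(X_j)\ge e^{-\epsilon/n}a(C)$, which completes the induction. Since $g$ is positive and increasing, the expected revenue of $X_n$ is at least $e^{-\epsilon}Z^*\ge(1-\epsilon)Z^*$.

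Over nonempty sets, $a(S)$ varies by a factor of at most $n\bar R\bar U$, so there are $O\big((nK/\epsilon)\log(n\bar R\bar U)\big)$ labels. We store each set as its size, its values of $a$ and $b$, and a pointer to its predecessor. Each of the $n$ steps, and the final comparison, then takes a constant number of operations per label. ■

## 6. Conclusion

Under the Context-MNL model, the log choice probabilities are linear in the product parameters and the expected maximum utility. Gibbs' inequality then supplies a supporting plane for the expected maximum utility, from which likelihood convexity for fixed $\alpha$ and constant-markup pricing both follow. The approximation scheme needs only that $g$ is positive and increasing. Our results do not address convexity in $\alpha$, so fitting that parameter still calls for a one-dimensional search.
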